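# A short proof of the corrected finite-horizon LQR theorem for Markovian channels with generalized packet dropout compensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zacchia Lun, Smarra, and D'Innocenzo studied linear quadratic regulation over a finite-state Markov channel when the actuator replaces a lost command by a scaled copy of its previous input. Their main theorem expresses the finite-horizon regulator through sums over packet error bursts. This paper solves the same problem, with full state observation and reliable acknowledgments, by a three-line recursion that involves no bursts. One completion of squares proves optimality, and substituting the recursion into itself gives the burst formulas. The printed theorem needs corrections to its weights and its cost formula, and a scalar example shows that it is false without them. The corrected theorem is proved for every finite horizon, with no truncation of bursts, and among all causal square-integrable controls.

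*Key words:* Networked control systems, Markov channels, linear quadratic regulation.

## 1 Introduction

A controller that sends commands over a wireless link learns the fate of each packet only after choosing its content. Losses tend to come in bursts, which a finite-state Markov channel (FSMC) describes by letting the delivery probability depend on a Markov chain. If the actuator reuses its last input during a burst, a single command acts on the plant for a random length of time.

### 1.1 Study motivation and technical challenges

The main theorem of [1], Theorem 9, addresses finite-horizon linear quadratic regulation (LQR) in this setting. All statements and numbers quoted from [1] refer to its arXiv version.

The proof in [1] samples the plant at delivery times, derives the distribution of the bursts, and truncates it at a length $L$. It then runs a backward induction across random intervals, expands the cost of a whole burst, and differentiates with respect to the gain. A separate argument explains why the gain can ignore the age of the stored input.

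Random intervals are delicate at both ends of the horizon. The printed formulas lose the bursts that outlast the horizon, and they omit the burst that precedes the first delivery. As a result, **the theorem is false as printed** (Section 5). This paper proves it with repaired formulas, for the same system and cost and with no added hypothesis.

Two observations remove the random intervals. First, a command matters only if it is delivered, and delivery erases the stored input. The minimization at each step therefore never involves that input. Second, advancing a quadratic cost by one step is an affine operation, so it commutes with averaging over the channel. The burst formulas then follow by substitution.

### 1.2 Related works

Several works append the stored input to the plant state. Schenato [2] did so to compare the zero-input and hold-input strategies under Bernoulli losses. Fischer et al. [3] applied dynamic programming to an augmented jump system with buffered command sequences. Li, Li, and Zhang [4] treated hold-input compensation with two-state Markov losses and an input delay, using a maximum principle and a cost on the transmitted command. The controllers in [3,4] are stated as feedback of the whole augmented state. Generalized compensation under Bernoulli losses appears in [5,6].

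Other works address delayed observation of the channel. Matei, Martins, and Baras [7] solved the LQR problem for jump systems whose mode is seen one step late, and [8] applied that solution to FSMCs with zero-input compensation.

This paper borrows the state augmentation from [2–4], the indexing by the previous mode from [7,8], and the classical completion-of-squares argument [9, Ch. 8]. It contributes their arrangement around the two observations above. The proof invokes no result from these works or from [1].

### 1.3 Contribution statement

For the model of Section 2, which contains that of [1], the paper provides the following.

1. A one-step recursion for the optimal gains, with an exact formula for the excess cost of any admissible control (Section 3 and Theorem 3(i)).
2. A derivation from this recursion of the corrected burst equations and optimal cost (Theorem 3(ii)–(iii)).
3. A list of the differences from the printed theorem, and a counterexample to it (Remark 4 and Section 5).

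## 2 Model and problem formulation

Consider the system
$$
x_{k+1}=Ax_k+Bu_k+w_k,\qquad u_k=\delta_k u_k^c+(1-\delta_k)\Phi u_{k-1},
\tag{1}
$$
with $x_0\in\mathbb R^{n_x}$ and $u_{-1}\in\mathbb R^{n_u}$ given. Here $u_k^c$ is the transmitted command, $u_k$ is the applied input, and $\delta_k\in\{0,1\}$ indicates delivery. The square matrix $\Phi$ is arbitrary, whereas in [1] it is diagonal with entries in $[0,1]$.

The channel state $\theta_k\in\{1,\dots,N\}$ has transition probabilities $p_{ij}$ and initial distribution $\vartheta_i=\mathbb P(\theta_{-1}=i)$. A packet sent in state $j$ arrives with probability $\hat\delta_j$. Set
$$
P_1=[p_{ij}\hat\delta_j],\qquad P_0=[p_{ij}(1-\hat\delta_j)],\qquad d_i=\sum_j(P_1)_{ij}=1-\sum_j(P_0)_{ij}.
\tag{2}
$$
Let $\mathcal F_k$ be the $\sigma$-algebra generated by $\theta_{-1}$ and $(\theta_t,\delta_t,w_t)_{0\le t<k}$.

**Assumption 1.** For all $k\ge0$, all $j$, and $a\in\{0,1\}$,
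$$
\mathbb P(\theta_k=j,\ \delta_k=a\mid\mathcal F_k)=(P_a)_{\theta_{k-1},j}.
$$
Moreover, $d_i>0$ for all $i$.

**Assumption 2.** The noise $w_k$ has mean zero and covariance $\Sigma$, and it is independent of $(\mathcal F_k,\theta_k,\delta_k)$.

The condition $d_i>0$ is implicit in [1], whose equation (19) divides by $d_i$. The noise need not be Gaussian, and the channel need not be ergodic.

A control is *admissible* if each $u_k^c$ is $\mathcal F_k$-measurable and square-integrable. This class includes every law considered in [1], namely a gain depending on $(k,\theta_{k-1})$ applied to $x_k$.

*Problem statement:* Given an integer $T\ge1$ and weights $Q\succeq0$ and $R\succ0$, minimize
$$
J_T=\mathbb E\Big(\sum_{k=0}^{T-1}\ell(x_k,u_k)+x_T^\top Qx_T\Big),\qquad \ell(x,u)=x^\top Qx+u^\top Ru,
\tag{3}
$$
over all admissible controls.

## 3 One-step model for control

This section defines an operator that advances a cost by one time step and builds the recursion from it.

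### 3.1 Quadratic costs over one time step

Let $\mathcal Q$ be the set of functions $f(z)=z^\top Sz+c$ of $z=(x,u)$ with $S\succeq0$ and $c\ge0$. Define
$$
(\mathcal Df)(x,u)=\ell(x,u)+\mathbb E\,f(Ax+Bu+w_k,\ \Phi u).
\tag{4}
$$
The arguments of $f$ are the next state and the input that the actuator will apply if the next packet is lost. If $S_{xx}$ denotes the upper left block of $S$, then
$$
(\mathcal Df)(z)=\ell(z)+f(Fz)+\operatorname{tr}(S_{xx}\Sigma),\qquad F=\begin{bmatrix}A&B\\0&\Phi\end{bmatrix}.
\tag{5}
$$
Thus $\mathcal D$ does not depend on $k$, and $\mathcal Df-\ell\in\mathcal Q$. Being affine in $f$, the operator $\mathcal D$ commutes with convex combinations.

### 3.2 Recursion for the LQR

Start from $v_{T,i}(x,u)=\chi_{T,i}(x,u)=x^\top Qx$. For $k=T-1,\dots,0$, set
$$
m_{k,i}=\frac1{d_i}\sum_j(P_1)_{ij}\,\mathcal Dv_{k+1,j},
\tag{6a}
$$
$$
\chi_{k,i}(x,u)=\min_{u'}m_{k,i}(x,u'),
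\tag{6b}
$$
$$
v_{k,i}=d_i\,\chi_{k,i}+\sum_j(P_0)_{ij}\,\mathcal Dv_{k+1,j}.
\tag{6c}
$$
The function $m$ is the cost of a command given its delivery, $\chi$ is the least such cost, and $v$ averages over delivery and loss. Note that $\chi$ ignores its second argument.

If every $v_{k+1,j}$ lies in $\mathcal Q$, then so does $m_{k,i}-\ell$. Hence
$$
m_{k,i}(z)=z^\top\begin{bmatrix}\mathcal A_{k,i}&\mathcal C_{k,i}^\top\\ \mathcal C_{k,i}&\mathcal B_{k,i}\end{bmatrix}z+g_{k,i},
\tag{7}
$$
where the matrix dominates $\operatorname{diag}(Q,R)$. In particular $\mathcal B_{k,i}\succ0$. Put
$$
K_{k,i}=-\mathcal B_{k,i}^{-1}\mathcal C_{k,i},\qquad
\mathcal X_{k,i}=\mathcal A_{k,i}-\mathcal C_{k,i}^\top\mathcal B_{k,i}^{-1}\mathcal C_{k,i}.
\tag{8}
$$
With the notation $\|e\|_M^2=e^\top Me$, completing the square gives
$$
m_{k,i}(x,u)=\chi_{k,i}(x,u)+\|u-K_{k,i}x\|^2_{\mathcal B_{k,i}},\qquad
\chi_{k,i}(x,u)=x^\top\mathcal X_{k,i}x+g_{k,i}.
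\tag{9}
$$
Taking $u=K_{k,i}x$ shows that $\mathcal X_{k,i}\succeq Q$. Therefore $\chi_{k,i}$ and $v_{k,i}$ lie in $\mathcal Q$, and the recursion is well defined.

## 4 Optimal finite-horizon LQR

This section states the solution in both one-step and burst form. For the burst form, the end of the horizon counts as a sure delivery. Accordingly, let $d_{t,j}=d_j$ for $t<T$ and $d_{T,j}=1$, and define
$$
\hat\zeta^{\,k}_{ihj}=\frac{(P_1P_0^h)_{ij}\,d_{k+1+h,j}}{d_i},\qquad
\Psi_h=\sum_{s=0}^hA^sB\Phi^{h-s}.
\tag{10}
$$
For an expression $Y$ depending on $(h,j)$, write
$$
\langle Y\rangle_{k,i}=\sum_{h=0}^{T-1-k}\sum_{j=1}^N\hat\zeta^{\,k}_{ihj}\,Y .
$$
Inside these brackets, $\mathcal X^+$ and $g^+$ stand for $\mathcal X_{k+1+h,j}$ and $g_{k+1+h,j}$.

**Theorem 3.** *Under Assumptions 1 and 2, the following hold.*

*(i) Every admissible control satisfies*
$$
J_T=\sum_i\vartheta_i\,v_{0,i}(x_0,\Phi u_{-1})
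+\sum_{k=0}^{T-1}\mathbb E\Big(d_{\theta_{k-1}}\big\|u_k^c-K_{k,\theta_{k-1}}x_k\big\|^2_{\mathcal B_{k,\theta_{k-1}}}\Big).
\tag{11}
$$
*Consequently, $\check u_k^c=K_{k,\theta_{k-1}}x_k$ is the almost surely unique optimal control.*

*(ii) The gains and the constants $g_{k,i}$ are determined by $\mathcal X_{T,i}=Q$, $g_{T,i}=0$, equation (8), and*
$$
\mathcal A_{k,i}=Q+\Big\langle\sum_{r=1}^hA^{r\top}QA^r+(A^{h+1})^\top\mathcal X^+A^{h+1}\Big\rangle_{k,i},
\tag{12a}
$$
$$
\mathcal B_{k,i}=R+\Big\langle\sum_{r=1}^h\big(\Phi^{r\top}R\Phi^r+\Psi_{r-1}^\top Q\Psi_{r-1}\big)+\Psi_h^\top\mathcal X^+\Psi_h\Big\rangle_{k,i},
\tag{12b}
$$
$$
\mathcal C_{k,i}=\Big\langle\sum_{r=1}^h\Psi_{r-1}^\top QA^r+\Psi_h^\top\mathcal X^+A^{h+1}\Big\rangle_{k,i},
\tag{12c}
$$
$$
g_{k,i}=\Big\langle\sum_{r=1}^h\sum_{\nu=0}^{r-1}\operatorname{tr}(A^{\nu\top}QA^\nu\Sigma)+\sum_{\nu=0}^h\operatorname{tr}(A^{\nu\top}\mathcal X^+A^\nu\Sigma)+g^+\Big\rangle_{k,i}.
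\tag{12d}
$$

*(iii) The optimal cost is*
$$
J_T^\star=\sum_i\vartheta_i\sum_{h=0}^{T}\sum_j(P_0^h)_{ij}\,d_{h,j}\,(\mathcal D^h\chi_{h,j})(x_0,\Phi u_{-1}).
\tag{13}
$$
*If $\vartheta_i>0$, the same control also minimizes the expected cost conditional on $\{\theta_{-1}=i,\ \delta_0=1\}$, and that minimum is*
$$
x_0^\top\mathcal X_{0,i}x_0+g_{0,i}.
\tag{14}
$$

**Proof.** The Appendix contains the argument.

**Remark 4.** The expressions inside the brackets in (12) are exactly those of [1, (24), (27)]. The two theorems differ in four places.

1. *The last burst.* The matrix equations in [1] use the weights $\zeta_{ihj}=(P_1P_0^h)_{ij}d_j/d_i$. These equal $\hat\zeta^{\,k}_{ihj}$ for $h<T-1-k$. At $h=T-1-k$, the factor $d_j$ demands a delivery at time $T$, although the cost is incurred either way.
2. *Truncation.* The sums in [1] omit $h>L$. Those terms vanish if $P_0^{L+1}=0$, but in general they need not be small. For $N=1$, $\hat\delta_1=1/2$, $A=2$, and $Q=1$, the term with index $h$ in (12a) is at least $2^{h+1}$.
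3. *The noise term.* Equation (27) of [1] uses the weights $(P_0^h)_{ij}d_j$, which also omit the channel transition at the delivery step. In (12d), the weights are the same as for the matrices.
4. *The first burst.* Equation (25) of [1] gives the $\vartheta$-average of (14) as the optimal cost. However, (14) presumes that the first packet arrives. The unconditional cost is (13).

**Remark 5.** In [1], $\theta_{-1}$ is identified with $\theta_0$ by convention, while the formulas apply an ordinary channel transition between them. Assumption 1 follows the formulas. Part (i) also covers the literal convention: its proof uses $P_0$ and $P_1$ one step at a time, so one may take $[p_{ij}]=I$ at $k=0$. If some $d_i$ then vanishes, set $m_{0,i}=\ell$. Identity (11) still holds, and only uniqueness can fail.

## 5 Numerical case study

This section tests both theorems on an example that can be solved by hand.

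### 5.1 System model and parameters

Take $T=N=1$, $A=B=Q=R=1$, $\Phi=0$, $\hat\delta_1=1/2$, $x_0=1$, and Gaussian noise of variance $\sigma^2>0$. All hypotheses of [1] hold. Directly from (1) and (3), the command $u_0^c=K$ costs
$$
J_1=1+\tfrac12\big(K^2+(1+K)^2\big)+\tfrac12+\sigma^2=\tfrac74+\sigma^2+\big(K+\tfrac12\big)^2.
\tag{15}
$$
Conditional on delivery, it costs $\tfrac32+\sigma^2+2(K+\tfrac12)^2$.

### 5.2 Comparative analysis

Only $h=0$ occurs in either burst recursion, whatever the value of $L$.

| | Weight | $\mathcal A=\mathcal B$ | $\mathcal C$ | $K$ | $\mathcal X$ | $g$ | Stated optimal cost |
|---|---|---|---|---|---|---|---|
| [1, Theorem 9] | $1/2$ | $3/2$ | $1/2$ | $-1/3$ | $4/3$ | $\sigma^2/2$ | $4/3+\sigma^2/2$ |
| Theorem 3 | $1$ | $2$ | $1$ | $-1/2$ | $3/2$ | $\sigma^2$ | $7/4+\sigma^2$ |

Theorem 3 agrees with (15). The printed gain is suboptimal and the printed cost is unattainable, with or without conditioning on delivery. For any longer horizon, the two last-step gains are again $-1/3$ and $-1/2$, so by (11) the printed law remains suboptimal.

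## 6 Conclusions

The finite-horizon problem of [1] reduces to the recursion (6). Its solution needs no delivery-time model, maximal burst length, or matrix differentiation, and the burst equations follow with their boundary terms included. The stability and infinite-horizon results of [1] are not examined here.

## A Appendix: Proof of Theorem 3

*Part (i).* Fix an admissible control. By (1), all states and inputs are square-integrable. Let
$$
V_k=v_{k,\theta_{k-1}}(x_k,\Phi u_{k-1}),
$$
so that $V_T=x_T^\top Qx_T$. Assumption 2 and (4) give
$$
\mathbb E\big(\ell(x_k,u_k)+V_{k+1}\mid\mathcal F_k,\theta_k,\delta_k\big)=(\mathcal Dv_{k+1,\theta_k})(x_k,u_k).
\tag{A.1}
$$
Average over $(\theta_k,\delta_k)$ using Assumption 1. On the event $\{\theta_{k-1}=i\}$,
$$
\begin{aligned}
\mathbb E\big(\ell(x_k,u_k)+V_{k+1}\mid\mathcal F_k\big)
&=d_i\,m_{k,i}(x_k,u_k^c)+\sum_j(P_0)_{ij}(\mathcal Dv_{k+1,j})(x_k,\Phi u_{k-1})\\
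&=V_k+d_i\,\|u_k^c-K_{k,i}x_k\|^2_{\mathcal B_{k,i}}.
\end{aligned}
\tag{A.2}
$$
The second equality follows from (9) and (6c), because $\chi_{k,i}$ ignores its second argument. Taking expectations and summing over $k$ yields (11). Since $d_i\mathcal B_{k,i}\succ0$, the last sum in (11) is nonnegative and vanishes exactly for the admissible control $\check u^c$.

*Part (ii).* The claim is that, for $0\le k\le T$,
$$
v_{k,i}=\sum_{h=0}^{T-k}\sum_j(P_0^h)_{ij}\,d_{k+h,j}\,\mathcal D^h\chi_{k+h,j},
\tag{A.3}
$$
with coefficients summing to one. At $k=T$ this reads $v_{T,i}=\chi_{T,i}$. Suppose it holds at $k+1$. As $\mathcal D$ commutes with convex combinations,
$$
\mathcal Dv_{k+1,s}=\sum_{h=0}^{T-1-k}\sum_j(P_0^h)_{sj}\,d_{k+1+h,j}\,\mathcal D^{h+1}\chi_{k+1+h,j}.
\tag{A.4}
$$
Substituting (A.4) into (6c) gives (A.3) at $k$, with $d_i\chi_{k,i}$ as the term $h=0$. The coefficients sum to $d_i+\sum_s(P_0)_{is}=1$, which proves the claim.

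Substituting (A.4) into (6a) instead gives
$$
m_{k,i}=\big\langle\mathcal D^{h+1}\chi_{k+1+h,j}\big\rangle_{k,i},\qquad\langle1\rangle_{k,i}=1.
\tag{A.5}
$$
It remains to read off the coefficients. Since $\Psi_0=B$ and $\Psi_r=A\Psi_{r-1}+B\Phi^r$,
$$
F^r(x,u)=(A^rx+\Psi_{r-1}u,\ \Phi^ru)\qquad(r\ge1).
$$
For $\chi(x,u)=x^\top Xx+g$, iterating (5) therefore gives
$$
(\mathcal D^n\chi)(z)=\sum_{r=0}^{n-1}\ell(F^rz)+\chi(F^nz)+\sum_{r=0}^{n-1}\operatorname{tr}(Y_r\Sigma),
\tag{A.6}
$$
where $Y_r=\sum_{\nu=0}^{r-1}A^{\nu\top}QA^\nu+A^{r\top}XA^r$ is the upper left block of the matrix of $\mathcal D^r\chi$. Insert (A.6) with $n=h+1$ into (A.5) and compare with (7). The three blocks are (12a)–(12c), and the constant is (12d). Their right-hand sides involve only later times, so together with (8) they determine all the quantities backward from $T$.

*Part (iii).* Formula (13) is the first term of (11), expanded by (A.3) at $k=0$.

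For the conditional statement, let $G=\{\theta_{-1}=i,\ \delta_0=1\}$, which belongs to $\mathcal F_1$. Summing (A.2) over $k\ge1$ shows that the expected cost given $G$ is at least $\mathbb E(\ell(x_0,u_0)+V_1\mid G)$. The command $u_0^c$ is constant on $G$, so (A.1), (6a), and (9) give
$$
\mathbb E\big(\ell(x_0,u_0)+V_1\mid G\big)=m_{0,i}(x_0,u_0^c)\ \ge\ x_0^\top\mathcal X_{0,i}x_0+g_{0,i}.
$$
Both inequalities are equalities for $\check u^c$. ∎
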